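\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\DeclareMathOperator{\var}{var}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of the Diffusion Limit for Push-type Dissemination in Fully Connected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the push algorithm on a fully connected network of $n$ nodes, each node that
holds a piece of data sends it to $c$ randomly chosen peers. \c{C}a\u{g}lar and
Sezer found the fluid and diffusion limits of the number of nodes reached, when
$c$ is fixed and the proportion of nodes that initially hold the data converges.
We give a short proof of their theorem. A single transmission multiplies the
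number of nodes without the data by a deterministic factor and rounds the result,
without bias, to an adjacent integer. A Brownian motion stopped on the integers
performs the same rounding. The centered process is therefore exactly a
discounted Brownian motion read at explicit stopping times, and it only remains
to check that these times are nearly deterministic. The proof treats all $c$ at
once and uses no generators, no tightness argument and no central limit theorem.
The limits of the number of selections and of rounds needed to reach a given
level follow, the former with a centering that depends on the exact initial
proportion and the latter outside a countable set of levels.
\end{abstract}

\section{Introduction}
The {\em push algorithm} spreads a piece of data through a network in
{\em rounds}. A node is {\em infected} once it has the data and
{\em susceptible} until then. Each node that is infected at the start of a round
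makes one {\em selection} in that round: it picks $c$ distinct peers and sends
them the data. The integer $c\ge1$ is the {\em fanout}. Our network is fully
connected and has $n$ nodes, so a selection is a uniform $c$-subset of the other
$n-1$ nodes. We call the sending of the data to one peer a {\em transmission}.

\c{C}a\u{g}lar and Sezer \cite{CS} study this algorithm through the number $S_l$
of nodes infected by the first $l$ selections. Their main result
\cite[Theorem 1]{CS} assumes that $c$ is fixed and that the initial proportion of
susceptible nodes converges to $\mu\in(0,1)$. It says that
$S_{\lfloor nt\rfloor}/n$ follows the curve $\mu(1-e^{-ct})$, and that its
deviation from its mean, multiplied by $\sqrt n$, converges as a process to a
Gaussian diffusion. The aim of this paper is a simpler proof of that theorem.

Section \ref{s:rep} splits each selection into its $c$ transmissions and observes
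that a transmission is a contraction followed by an unbiased rounding. We let one
Brownian motion $B$ carry out all of the roundings. This gives the identity
\[
S_l-\E[S_l]=\sqrt n\,\Big(1-\frac{c}{n-1}\Big)^{l}B_{T_{cl}}
\]
for every $n\ge c+2$ and all $l$ simultaneously, where $T_1,T_2,\ldots$ are the
successive times at which $B$ hits a sequence of deterministic lattices.
Section \ref{s:dif} states the theorem of \cite{CS} as Theorem \ref{t:main} and
proves it by comparing $T_j$ with a Riemann sum. The tools are the strong Markov
property, the gambler's ruin formulas, Doob's $L^2$ inequality and the continuity
of Brownian paths. No result of \cite{CS} is used, and the endpoints $\mu=0,1$
need no extra work. Subsections \ref{ss:hit} and \ref{ss:rounds} recover the other
limit theorems of \cite{CS}; for those on hitting times we point out a condition
that their centering requires. The extension to nonzero initial values is routine
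and is proved in the appendix.

Let us compare this argument with earlier ones. The proof in \cite{CS} expands
the generator of a two dimensional chain by Taylor's formula and passes to the
limit term by term. It then appeals to the Feller property, a core for the limit
generator, and the semigroup convergence theorems of \cite{EK}. A second
computation, with hypergeometric increments, handles $c>1$. None of these steps
is needed here.

The walk $S$ is also an occupancy process in which balls are placed in groups of
$c$. For single balls and initially empty cells, convergence to a Gaussian
process goes back to Sevast'yanov \cite{Sev}. For groups, normal limits at a
single time are given in \cite{Mik,VM,Mah}, in \cite{KE} for a chosen subset of
the cells, in \cite{Smy} by martingales and in \cite{BT} by Stein's method.
Martingales also give functional limits for urns \cite{Gou}. The shortest other
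route to Theorem \ref{t:main} that we know is of this kind: divide the number of
susceptible nodes by its mean to get a martingale, show that its conditional
variances obey a law of large numbers, and apply the martingale functional
central limit theorem \cite[Theorem 7.1.4]{EK}. That route leaves both the
Gaussian law and the tightness to the cited theorem. We keep its martingale and
its variance computation. In place of the cited theorem we need only
Proposition \ref{p:rep}, one application of Doob's inequality and the continuity
of $B$.

Proving an invariance principle by stopping a Brownian motion is Skorokhod's idea
\cite{Sko}, extended to martingales by Strassen \cite{Str}; see also
\cite[Chapter 4]{HH}. The link between simple random walk and the passages of a
Brownian path through a lattice is classical \cite{Kni}, and the reduction of an
embedding to two-point steps is the idea of Dubins \cite{Dub}. Gaussian
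approximations of other urn models are given in \cite{BHZ,Zha}; the latter first
approximates the urn by a martingale and then embeds the martingale. Our
contribution is the observation that the push walk is an iterated rounding. Its
embedding can then be written in one line, for any fanout, with no embedding
theorem and no approximation step.

Section \ref{s:conclusion} comments on the scope of the argument.

\section{Brownian Representation}\label{s:rep}
Let $n\ge c+2$, suppose that $k\in\{1,\ldots,n\}$ nodes are infected initially,
and put $m\doteq n-k$. The walk of \cite{CS} is the Markov chain with $S_0=0$ and
\begin{equation}\label{e:S}
\p(S_{l+1}=i+r\mid S_l=i)=\binom{m-i}{r}\binom{k-1+i}{c-r}\Big/\binom{n-1}{c}.
\end{equation}
Its increment is the number of susceptible nodes in a sample of size $c$, drawn
without replacement from $n-1$ nodes of which $m-i$ are susceptible.

\subsection{A transmission as a rounding}
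Draw each sample one node at a time, and let $U_j$ be the number of susceptible
nodes after $j$ transmissions. Thus $U_0=m$ and $S_l=m-U_{cl}$. Transmission $j+1$
goes to one of
\[
d_j\doteq n-1-(j\bmod c)
\]
equally likely nodes. These include all the susceptible nodes, since the sender
and the peers it has already picked are infected. Hence
$q_j\doteq U_j/d_j$ lies in $[0,1]$ and, given the past,
\begin{equation}\label{e:U}
U_{j+1}=\begin{cases}U_j-1&\text{with probability }q_j,\\
U_j&\text{with probability }1-q_j.\end{cases}
\end{equation}
In other words, $U_{j+1}$ is the unbiased rounding of $U_j-q_j=(1-1/d_j)U_j$ to an
adjacent integer. Define
\[
p_j\doteq\prod_{i=0}^{j-1}(1-1/d_i),\qquad h(q)\doteq q(1-q);
\]
the product telescopes to $p_{cl}=(1-c/(n-1))^l$. Multiplication by $1-1/d_j$ does
not increase the variance. The rounding preserves the mean and adds
$\E[h(q_j)]\le1/4$ to the variance. Therefore
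\begin{equation}\label{e:moments}
\E[U_j]=mp_j,\qquad \var(U_j)\le j/4.
\end{equation}

\subsection{Rounding with a Brownian motion}
Start a standard Brownian motion at $q\in[0,1]$ and let $\rho$ be the first time
it is an integer. By the gambler's ruin formulas (see, e.g., \cite{KS}), that
integer is $1$ with probability $q$ and $0$ otherwise, and $\E[\rho]=h(q)$. As
$h\le1/4$, the Markov property at time $s$ also gives
\begin{equation}\label{e:exit}
\E[\rho^2]=2\int_0^\infty\E[(\rho-s)^+]\,ds
\le\frac12\int_0^\infty\p(\rho>s)\,ds\le\frac18 .
\end{equation}

Now let $B$ be a standard Brownian motion with $B_0=0$ and filtration
$(\mathcal F_s)$. Define the stopping times
\begin{equation}\label{e:T}
T_0\doteq0,\qquad
T_{j+1}\doteq\inf\big\{s\ge T_j:\ p_{j+1}(m-\sqrt n\,B_s)\in\mathbb Z\big\},
\end{equation}
and put $\rho_j\doteq np_{j+1}^2(T_{j+1}-T_j)$.

\begin{proposition}\label{p:rep}
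The sequence $U_j\doteq p_j(m-\sqrt n\,B_{T_j})$, $j\ge0$, has the law of the
chain \eqref{e:U} started at $m$. Moreover, with $q_j=U_j/d_j$,
\[
\E[\rho_j\mid\mathcal F_{T_j}]=h(q_j),\qquad
\E[\rho_j^2\mid\mathcal F_{T_j}]\le1/8 .
\]
\end{proposition}
\begin{proof}
We have $U_0=m$. Suppose that $T_j<\infty$ and that $(U_0,\ldots,U_j)$ has the
stated law, so that $U_j\in\mathbb Z$ and $q_j\in[0,1]$. The process
\[
s\mapsto U_j-p_{j+1}(m-\sqrt n\,B_s)=q_j+\sqrt n\,p_{j+1}(B_s-B_{T_j}),
\qquad s\ge T_j,
\]
is first an integer at $s=T_{j+1}$, and its value then is $U_j-U_{j+1}$. Given
$\mathcal F_{T_j}$, in the time variable $np_{j+1}^2(s-T_j)$, it is a standard
Brownian motion started at $q_j$, by the strong Markov property and scaling. The
gambler's ruin formulas and \eqref{e:exit} now give $T_{j+1}<\infty$, the
transition law \eqref{e:U} and the two claims about $\rho_j$.
\end{proof}

From here on we use this version of $U$, and of $S_l=m-U_{cl}$, with the same $B$
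for every $n$.

\section{Fluid and Diffusion Limits}\label{s:dif}
Let $k=k_n$ depend on $n$, and assume that
\begin{equation}\label{e:mu}
\mu_n\doteq\frac{n-k_n}{n}\to\mu\in[0,1].
\end{equation}
Following \cite{CS}, put $\gamma_l\doteq\E[S_l]$ and
\begin{equation}\label{e:scaled}
X^n_t\doteq\frac{S_{\lfloor nt\rfloor}-\gamma_{\lfloor nt\rfloor}}{\sqrt n},
\qquad \Gamma^n_t\doteq\frac{\gamma_{\lfloor nt\rfloor}}{n}.
\end{equation}
The limit processes are
\begin{equation}\label{e:limits}
\Gamma_t\doteq\mu+(\Gamma_0-\mu)e^{-ct},\qquad
X_t\doteq e^{-ct}X_0+e^{-ct}\int_0^te^{cs}\sigma_s\,dW_s,
\end{equation}
where $W$ is a standard Brownian motion and
$\sigma_s\doteq\sqrt{c\,h(\mu-\Gamma_s)}$. Since $S_0=0$, we take
$X_0=\Gamma_0=0$; other initial values are covered by Proposition \ref{p:init}.

Define
\begin{equation}\label{e:v}
v(t)\doteq\int_0^te^{2cs}\sigma_s^2\,ds=\int_0^{ct}e^{2s}h(\mu e^{-s})\,ds
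=\mu(e^{ct}-1-\mu ct).
\end{equation}
The Wiener integral in \eqref{e:limits} and $t\mapsto B_{v(t)}$ are both
continuous centered Gaussian processes with covariance $v(\min(t,t'))$. So $X$ has
the law of $t\mapsto e^{-ct}B_{v(t)}$.

\begin{theorem}[{\cite[Theorem 1]{CS}}, there for $0<\mu<1$]\label{t:main}
Fix an integer $c\ge1$ and assume \eqref{e:mu}. Then
$(X^n,\Gamma^n)\Rightarrow(X,\Gamma)$ in $D_{\mathbb R^2}[0,\infty)$. In the
construction of Section \ref{s:rep}, $(X^n_t,\Gamma^n_t)$ converges to
$(e^{-ct}B_{v(t)},\Gamma_t)$ uniformly on bounded intervals, in probability.
\end{theorem}
\begin{proof}
Locally uniform convergence implies convergence in $D_{\mathbb R^2}[0,\infty)$, so
it suffices to prove the second statement. Fix $L>0$ and write
$J\doteq c\lfloor nt\rfloor$ and $\epsilon_n\doteq n^{-1/2}+|\mu_n-\mu|$. Below,
$t\le L$ and $j\le cnL$, and the constants in $O(\cdot)$ depend only on $c$ and
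$L$.

Since $\log(1-1/d_j)=-1/n+O(n^{-2})$, we have $p_j=e^{-j/n+O(1/n)}$. By
\eqref{e:moments} and Proposition \ref{p:rep},
\begin{equation}\label{e:exact}
\Gamma^n_t=\mu_n(1-p_J)=\mu_n(1-e^{-ct})+O(1/n),\qquad X^n_t=p_JB_{T_J}.
\end{equation}
The first formula settles the convergence of $\Gamma^n$. For the second we show
that $T_J$ is close to $v(t)$. Split $T_J=\frac1n\sum_{j<J}\rho_j/p_{j+1}^2$ as
\begin{equation}\label{e:split}
\frac1n\sum_{j<J}\frac{\rho_j-h(q_j)}{p_{j+1}^2}
+\frac1n\sum_{j<J}\frac{h(q_j)-h(\mu e^{-j/n})}{p_{j+1}^2}
+\frac1n\sum_{j<J}\frac{h(\mu e^{-j/n})}{p_{j+1}^2}.
\end{equation}
By Proposition \ref{p:rep}, the first term is a martingale in $J$ with $O(n)$
increments, each of second moment $O(n^{-2})$. By Doob's $L^2$ inequality its
largest absolute value has mean $O(n^{-1/2})$. The largest absolute value of the
second term has mean $O(\epsilon_n)$, because $|h'|\le1$ on $[0,1]$ and, by
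\eqref{e:moments},
\[
\E\big|q_j-\mu e^{-j/n}\big|\le\frac{\sqrt j}{2d_j}
+\Big|\frac{mp_j}{d_j}-\mu e^{-j/n}\Big|=O(\epsilon_n).
\]
The third term is, up to $O(1/n)$, a Riemann sum for the second integral in
\eqref{e:v}, and so equals $v(t)+O(1/n)$. Therefore
\begin{equation}\label{e:clock}
\delta_n\doteq\sup_{t\le L}|T_J-v(t)|\qquad\text{satisfies}\qquad
\E[\delta_n]=O(\epsilon_n).
\end{equation}
In particular $\delta_n\to0$ in probability. Let $w$ be the modulus of continuity
of $B$ on $[0,v(L)+1]$. On the event $\{\delta_n\le1\}$, \eqref{e:exact} gives
\begin{equation}\label{e:final}
\sup_{t\le L}\big|X^n_t-e^{-ct}B_{v(t)}\big|
\le w(\delta_n)+O(1/n)\max_{s\le v(L)}|B_s|.
\end{equation}
The right side tends to $0$ in probability because $B$ is continuous.
\end{proof}

The proof also gives a rate. L\'evy's modulus of continuity \cite{KS} says that
almost surely $w(\delta)$ is of order $\sqrt{\delta\log(1/\delta)}$ as
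$\delta\to0$. If $\mu_n-\mu=O(n^{-1/2})$, then \eqref{e:clock} shows that the error
\eqref{e:final} is $O(n^{-1/4}\sqrt{\log n})$ in probability.

The limit in \cite{CS} is written with general $X_0$ and $\Gamma_0$, as in
\eqref{e:limits}. To obtain these, start the chain \eqref{e:S} at a possibly random
$S_0\in\{0,\ldots,m\}$, choose a real number $\gamma_0$ for each $n$, and use
$\gamma_l\doteq m-(m-\gamma_0)p_{cl}$ in \eqref{e:scaled}. This equals $\E[S_l]$
when $\gamma_0=\E[S_0]$.

\begin{proposition}\label{p:init}
Fix $c$, assume \eqref{e:mu}, and suppose that $\Gamma^n_0\to\Gamma_0$ and
$X^n_0\Rightarrow X_0$. Then $(X^n,\Gamma^n)\Rightarrow(X,\Gamma)$, where the limit
is \eqref{e:limits} with $W$ independent of $X_0$.
\end{proposition}
The proof is in the appendix. In the rest of this section $S_0=0$, $c$ is fixed,
\eqref{e:mu} holds with $0<\mu<1$, and $X_t=e^{-ct}B_{v(t)}$. By
Theorem \ref{t:main},
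\begin{equation}\label{e:fluid}
S_{\lfloor nt\rfloor}/n=\Gamma^n_t+X^n_t/\sqrt n\to\Gamma_t
\end{equation}
uniformly on bounded intervals, in probability.

\subsection{First time to hit a level}\label{ss:hit}
For $0<\lambda<\mu$ let $\tau^n_\lambda\doteq\inf\{l:S_l\ge n\lambda\}$, and for $n$
large put
\[
\bar\tau\doteq-\frac1c\log\Big(1-\frac\lambda\mu\Big),\qquad
\bar\tau_n\doteq-\frac1c\log\Big(1-\frac\lambda{\mu_n}\Big).
\]

\begin{corollary}\label{c:hit}
$(\tau^n_\lambda-n\bar\tau_n)/\sqrt n\Rightarrow
N\big(0,\ \var(X_{\bar\tau})/(c(\mu-\lambda))^2\big)$.
\end{corollary}
\begin{proof}
$\Gamma$ is strictly increasing and $\Gamma_{\bar\tau}=\lambda$, so \eqref{e:fluid}
gives $\theta_n\doteq\tau^n_\lambda/n\to\bar\tau$ in probability.
Theorem \ref{t:main} then gives $X^n_{\theta_n}\to X_{\bar\tau}$ in probability.
The walk overshoots $n\lambda=n\mu_n(1-e^{-c\bar\tau_n})$ by at most $c$. Hence, on
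$\{\theta_n\le\bar\tau+1\}$, \eqref{e:exact} and the mean value theorem give
\begin{align*}
X^n_{\theta_n}&=\sqrt n\,\mu_n\big(e^{-c\theta_n}-e^{-c\bar\tau_n}\big)+O(n^{-1/2})\\
&=-c\mu_ne^{-c\xi_n}\sqrt n\,(\theta_n-\bar\tau_n)+O(n^{-1/2})
\end{align*}
for some $\xi_n$ between $\theta_n$ and $\bar\tau_n$. Since
$\mu_ne^{-c\xi_n}\to\mu-\lambda$ in probability, $\sqrt n(\theta_n-\bar\tau_n)$
converges in probability to $-X_{\bar\tau}/(c(\mu-\lambda))$.
\end{proof}

If $\mu_n-\mu=o(n^{-1/2})$, we may replace $\bar\tau_n$ by $\bar\tau$, which gives
\cite[Theorem 3]{CS}. For $\lambda=\Gamma_{1-\mu}$ we may then replace
$n\bar\tau=n(1-\mu)$ by $k_n$, which gives \cite[Theorem 2]{CS}. This condition on
$\mu_n$ is not stated in \cite{CS}, but the centering $n\bar\tau$ requires it,
because $\bar\tau_n-\bar\tau$ is of exact order $\mu_n-\mu$.

\subsection{Weak limit of the number of rounds}\label{ss:rounds}
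A round has as many selections as there are infected nodes at its start. The
number $I_i$ of infected nodes after round $i$, and its fluid counterpart
$\varphi_i$, are therefore given by $I_0\doteq k_n$, $\varphi_0\doteq1-\mu$ and
\[
I_i\doteq I_0+S_{I_0+\cdots+I_{i-1}},\qquad
\varphi_i\doteq\varphi_0+\Gamma_{\varphi_0+\cdots+\varphi_{i-1}}.
\]
Let $\nu^n_\lambda\doteq\inf\{i:I_i\ge n\lambda\}$ and
$\bar\nu_\lambda\doteq\inf\{i:\varphi_i\ge\lambda\}$.

\begin{corollary}[{\cite[Theorem 4]{CS}}]
If $\lambda\in(0,1)\setminus\{\varphi_0,\varphi_1,\ldots\}$, then
$\p(\nu^n_\lambda=\bar\nu_\lambda)\to1$.
\end{corollary}
\begin{proof}
Induction on $i$, \eqref{e:fluid} and the continuity of $\Gamma$ give
$I_i/n\to\varphi_i$ in probability. Since $\varphi_i\ge\varphi_0>0$, the sums
$\varphi_0+\cdots+\varphi_{i-1}$ diverge. Thus $\varphi_i\to1$ and
$\bar\nu_\lambda$ is finite. The strict inequalities $\varphi_i<\lambda$ for
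$i<\bar\nu_\lambda$ and $\varphi_i>\lambda$ for $i=\bar\nu_\lambda$ are finite in
number, so they hold for $I_i/n$ with probability tending to $1$.
\end{proof}

\section{Conclusion}\label{s:conclusion}
The analysis of \cite{CS} passes from rounds to selections. Going one step
further, to transmissions, leaves a chain whose every move is a rounding, and the
fanout survives only in the deterministic numbers $d_j$. The Brownian motion of
the limit is then present for each finite $n$, and the diffusion limit reduces to
the law of large numbers \eqref{e:clock}.

Full connectivity is used in \eqref{e:U}, where it makes the probability of a new
infection a deterministic multiple of the number of susceptible nodes. On other
graphs this probability depends on where those nodes lie, and the representation
does not apply as it stands.

\appendix
\section{Proof of Proposition \ref{p:init}}
Take $B$ independent of $S_0$. Given $S_0$, construct $T_j$ and $U_j$ as in
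Section \ref{s:rep} with $m'\doteq m-S_0$ in place of $m$. Then $S_l=m-U_{cl}$ is
the chain \eqref{e:S} started at $S_0$, and with $J=c\lfloor nt\rfloor$,
\[
\Gamma^n_t=\mu_n+(\Gamma^n_0-\mu_n)p_J,\qquad X^n_t=p_J\big(X^n_0+B_{T_J}\big).
\]
In particular $\Gamma^n\to\Gamma$ locally uniformly. The variables
$m'/n=\mu_n-\Gamma^n_0-X^n_0/\sqrt n$ lie in $[0,1]$ and converge in probability,
hence in mean, to $\mu'\doteq\mu-\Gamma_0\in[0,1]$.

Define $v$ and $\delta_n$ with $\mu'$ in place of $\mu$ in the last two expressions
of \eqref{e:v}. Since $\mu-\Gamma_s=\mu'e^{-cs}$, we still have
$v(t)=\int_0^te^{2cs}\sigma_s^2\,ds$. The constant in \eqref{e:clock} depends only
on $c$ and $L$, so conditioning on $S_0$ gives
\[
\E[\delta_n]=O\big(n^{-1/2}+\E|m'/n-\mu'|\big)\to0.
\]
As in \eqref{e:final}, and because $X^n_0$ is bounded in probability,
$X^n_t-e^{-ct}(X^n_0+B_{v(t)})\to0$ uniformly on bounded intervals, in
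probability. Finally, $X^n_0$ is independent of $B$ and $X^n_0\Rightarrow X_0$.
Hence $t\mapsto e^{-ct}(X^n_0+B_{v(t)})$ converges weakly to
$t\mapsto e^{-ct}(X_0+B_{v(t)})$ with $X_0$ independent of $B$, and this process has
the law of $X$. \qed

\end{document}
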